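# Existence of linear functional ODE estimators over fusion networks is decidable for three parallel stations and undecidable for four

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the estimation of a functional of a rectangular linear descriptor system whose outputs are spread over the nodes of a tree. Each node runs a linear time-invariant ODE of arbitrary finite order and sends a prescribed number of real signals towards the root. The estimation error must tend to zero along every solution. For systems with rational coefficients and stations linked directly to the root, we prove that the existence of such an estimator is decidable for at most three stations. For four or more it is undecidable, even if the system is partially causal detectable. More generally, we attach a star-shaped graph to every tree. The problem is decidable if this graph is a Dynkin diagram of type $A$ or $D$, and undecidable if it is not a Dynkin diagram. The diagrams $E_6,E_7,E_8$ remain open. Decidability rests on a necessary and sufficient local–global criterion, which is illustrated by an example.

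## 1. Introduction

Let a linear time-invariant (LTI) descriptor system be given by
$$
E\dot x=Ax+Bu,\qquad y_i=C_ix+D_iu\quad(i=0,\dots,\nu),\qquad z=Kx, \tag{1.1}
$$
where $E,A\in\mathbb R^{m\times n}$ and $z(t)\in\mathbb R^r$. No regularity is assumed. As in [14], a solution is a locally integrable tuple for which $Ex$ is locally absolutely continuous and (1.1) holds almost everywhere.

The indices $0,\dots,\nu$ are the nodes of a tree $\mathcal T$ with root $0$, the *fusion center*. The other nodes are called *stations*. Node $i$ measures $y_i$, which may be empty and may include $u$. It runs the system
$$
\dot w_i=N_iw_i+H_i\eta_i,\qquad v_i=R_iw_i+M_i\eta_i, \tag{1.2}
$$
where $\eta_i$ consists of $y_i$ and the outputs $v_j$ of the children of $i$. The matrices are real and constant, and the orders are arbitrary. Station $i$ has a prescribed *capacity* $k_i=\dim v_i$. The root produces $\hat z=v_0$, and we put $k_0=r$.

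We call (1.2) a *network estimator* if $\hat z(t)-z(t)\to0$ as $t\to\infty$, outside a null set, for every solution of (1.1) and all initial states $w_i(0)$. Since a descriptor system may contain free variables, such as unknown inputs, small capacities can make estimation impossible.

For a single node the theory is well developed. Hautus [13] characterized unknown input observers through rational matrix equations, and Berger and Reis [4] treated full-state ODE observers of descriptor systems. Jaiswal, Berger and Tomar [14] proved that, for $\nu=0$ and $y_0=(u,y)$, an estimator exists if, and only if, the system is *partially causal detectable*. They expressed this property by rank conditions. Recent work treats functional observers with unknown inputs [8] and the least order with assignable poles [11].

For several nodes, designs and existence conditions for particular architectures appear in [18, 23]. Luo and Tsitsiklis [16] determined how many real messages two sensors must send for the evaluation of a static linear function. This raises the question whether the criterion of [14] has a counterpart for (1.2). We answer it for all trees apart from three branch patterns.

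Write $j\preceq i$ if $i$ lies on the path from $j$ to the root, including $i=j$. Call a station $i$ *private* if exactly one leaf $j$ satisfies $j\preceq i$. The private stations form disjoint paths, called *branches*, one for each leaf. Attaching the branches directly to the root gives the *skeleton* of $\mathcal T$. In terms of the numbers of stations in its branches, the skeleton is a Dynkin diagram

- of type $A$ if there are at most two branches;
- of type $D$ if the pattern is $(1,1,\ell)$;
- of type $E_6$, $E_7$ or $E_8$ if the pattern is $(1,2,2)$, $(1,2,3)$ or $(1,2,4)$.

Every other skeleton contains one of the patterns
$$
(1,1,1,1),\qquad(2,2,2),\qquad(1,3,3),\qquad(1,2,5). \tag{1.3}
$$

**Theorem 1.1.** *Fix $\mathcal T$. Consider the problem of deciding, from rational coefficient matrices in (1.1) and the capacities, whether a network estimator exists.*

1. *If the skeleton is of type $A$ or $D$, the problem is decidable.*
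2. *If the skeleton is not a Dynkin diagram, the problem is undecidable. This remains true for partially causal detectable systems which are stable state space systems with unknown inputs.*

*In particular, for $\nu$ stations linked directly to the fusion center, the problem is decidable if, and only if, $\nu\le3$.*

Part 2 excludes every algorithm, and hence every effective rank test. The closest earlier result in linear control that we know is due to Blondel and Gevers [6]. They used analytic functions omitting two values to show that simultaneous stabilizability of three plants has no semialgebraic description, which does not exclude an algorithm. Undecidability is known for equations over real rational functions [9] and for network coding over finite alphabets [15]. Our proof combines the omitted-values idea of [6] with parity interlacing [22], a rounding argument in the manner of Richardson [19], and quiver representations [10, 12].

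Section 2 lists the tools. Section 3 turns the estimation problem into a matrix equation with rank constraints. Sections 4 and 5 prove the two parts of Theorem 1.1. Section 6 contains an example, and Section 7 concludes.

We write $\mathbb F=\mathbb R(\lambda)$ and $\Omega=\{\operatorname{Re}\lambda\ge0\}\cup\{\infty\}$, and we count $\infty$ as a real point. The elements of $\mathbb F$ without poles in $\Omega$ form a principal ideal domain $\mathcal S$. Its *units* are its elements without zeros in $\Omega$. The coordinate $\zeta=(\lambda-1)/(\lambda+1)$ identifies $\Omega$ with the closed unit disc. Two meromorphic functions are *close* at a point if their difference vanishes there to high order. Ranks and images of rational matrices are taken over $\mathbb F$.

## 2. Preliminaries

We often use the following form of the Chinese remainder theorem. Let Laurent series be prescribed at finitely many points of $\Omega$, compatibly with complex conjugation. Then some element of $\mathbb F$ is arbitrarily close to them and has no other pole in $\Omega$. We also need a multiplicative version.

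**Lemma 2.1.** *Let $\mathcal C$ be a connected compact Riemann surface, $S\subset\mathcal C$ a finite set, and $O\subset\mathcal C\setminus S$ a nonempty open set. Prescribe a nonzero meromorphic germ at each point of $S$. Then there is a meromorphic function which is arbitrarily close to these germs and has all its other zeros and poles in $O$.*

*Proof.* Weak approximation gives a function $f_0$ close to the germs. Let $\mathfrak d$ be the part of its divisor outside $S$, and let $\mathfrak m$ be a large effective divisor supported on $S$.

Consider the divisors of degree zero disjoint from $S$, modulo the divisors of functions $g\equiv1\pmod{\mathfrak m}$. They form the generalized Jacobian, a connected algebraic group of some dimension $\gamma$. For $P_0\in O$, the map $(P_1,\dots,P_\gamma)\mapsto\sum_j(P_j-P_0)$ to this group is dominant [20, Ch. V].

The classes represented by divisors supported in $O$ therefore form a subgroup with nonempty interior, which must be the whole group. Applying this to $\mathfrak d-(\deg\mathfrak d)P_0$ gives $g\equiv1\pmod{\mathfrak m}$ with $\mathfrak d-\operatorname{div}g$ supported in $O$. Take $f_0/g$. ∎

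In the next result, all edges of a skeleton point towards the root.

**Proposition 2.2** [10, 12]. *The following hold over any field.*

1. *An indecomposable representation of a quiver of type $A$ has dimension at most one at every vertex. For type $D$, the bound is two.*
2. *The patterns (1.3) are extended Dynkin diagrams. For each of them, every positive real root of nonzero defect is the dimension vector of a representation whose only endomorphisms are scalars.*

The assertion for type $A$ includes the fact that two chains of subspaces have a common adapted basis.

The last tool is the elliptic modular function, divided by $16$.

**Proposition 2.3** [1, Ch. 7], [7, Ch. VII]. *There is a holomorphic function $\mathsf m(q)=q-8q^2+O(q^3)$ on $|q|<1$, with real coefficients, such that $\Pi(h):=\mathsf m(e^{-h})$ is a covering map from $\{\operatorname{Re}h>0\}$ onto $\mathbb C\setminus\{0,1/16\}$. The function $\Pi$ maps $(0,\infty)$ decreasingly onto $(0,1/16)$.*

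## 3. Network estimators

As in [14], we may assume that $[E\ \ B]$ has full row rank. Otherwise a row transformation produces an equation $0=ax$. We delete this equation, restrict $x$ to $\ker a$, and repeat. This effective procedure preserves the set of trajectories $(u,y,z)$.

Set $P=[\lambda E-A\ \ {-B}]$ and $\bar K=[K\ \ 0]$, and let $\bar C$ be the stack of the matrices $[C_i\ \ D_i]$. If $X=[X_0\ \cdots\ X_\nu]$ is partitioned according to the outputs, let $X_{\preceq i}$ consist of the blocks $X_j$ with $j\preceq i$.

**Theorem 3.1.** *Let $[E\ \ B]$ have full row rank. A network estimator exists if, and only if, there are matrices $X,Y$ over $\mathcal S$ with*
$$
\bar K=X\bar C+YP,\qquad \operatorname{rank}X_{\preceq i}\le k_i\quad(i=1,\dots,\nu). \tag{3.1}
$$

*Proof.* ($\Rightarrow$) Together, the nodes form one state space system $(N,H,R,M)$ from $y$ to $\hat z$. Let $X$ be its transfer matrix. The block $X_{\preceq i}$ factors through $v_i$, which gives the rank bounds. The zero solution of (1.1) shows that $Re^{Nt}\to0$. After factoring out the unobservable subspace, $N$ is therefore Hurwitz. Thus $X$ and $W:=\bar K-X\bar C$ are matrices over $\mathcal S$.

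Let $\operatorname{Re}\mu\ge0$, and let $p$ be a polynomial vector such that $Pp$ vanishes to order $d$ at $\mu$. Then
$$
\begin{bmatrix}x\\u\\w\end{bmatrix}(t)=\operatorname*{Res}_{\lambda=\mu}\ \frac{e^{\lambda t}}{(\lambda-\mu)^d}\begin{bmatrix}p\\(\lambda I-N)^{-1}H\bar Cp\end{bmatrix}
$$
is a complex solution of the system and the estimator. Its error $z-\hat z$ is the residue of $e^{\lambda t}Wp/(\lambda-\mu)^d$. This is a polynomial times $e^{\mu t}$ which tends to zero, so it vanishes. Hence $Wp$ vanishes to order $d$ at $\mu$.

The matrix $[E-A/\lambda\ \ {-B}]$ has full row rank at infinity. So $P$ has a Smith form $UPV=[\Sigma\ \ 0]$ with $\Sigma$ nonsingular. Taking for $p$ the columns of $V$ gives $WV=[Y'\Sigma\ \ 0]$, where $Y'$ has no finite pole in $\Omega$. Thus $W=YP$ with $Y=Y'U$. Finally, $Y[E-A/\lambda\ \ {-B}]$ is proper and its second factor has a proper right inverse. Hence $Y$ is proper.

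($\Leftarrow$) For a station $i$, the rows over $\mathcal S$ in the $\mathbb F$-row space of $X_{\preceq i}$ form a free module of rank at most $k_i$. Let $F_i$ consist of a basis of this module, padded with zeros to $k_i$ rows. Put $F_0=X$.

If $j$ is a child of $i$, the columns of $F_i$ belonging to the stations $\preceq j$ form a matrix $L_{ij}F_j$ with $L_{ij}$ over $\mathcal S$. Let node $i$ apply $L_{ij}$ to $v_j$ and the remaining block of $F_i$ to $y_i$, using a realization with $N_i$ Hurwitz. The resulting system $(N,H,R,M)$ has transfer matrix $X$, and $N$ is Hurwitz. Moreover,
$$
[\bar K-M\bar C\ \ {-R}]=Y[P\ \ 0]-R(\lambda I-N)^{-1}[-H\bar C\ \ \lambda I-N].
$$
Multiply by a Hurwitz common denominator $\chi$ of $Y$ and $R(\lambda I-N)^{-1}$, and apply the resulting polynomial identity to $(x,u,w)$. This gives $\chi(d/dt)(z-\hat z)=0$ in the sense of distributions. Hence $z-\hat z\to0$. ∎

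## 4. Decidable networks

Throughout this section the skeleton is of type $A$ or $D$, and $[E\ \ B]$ has full row rank. Let $\Lambda$ be the $\mathbb F$-space of rows $[a\ \ b\ \ c]$ satisfying $a\bar K=b\bar C+cP$.

A *splitting* $\tau$ consists of a partition $r=\sum_\beta r_\beta$ with $r_\beta\in\{1,2\}$, together with subspaces $V_{i\beta}\subseteq\mathbb F^{r_\beta}$ for the stations $i$. We require
$$
V_{j\beta}\subseteq V_{i\beta}\quad(j\preceq i),\qquad \sum_\beta\dim V_{i\beta}\le k_i .
$$
If $r_\beta=2$, every line among the $V_{i\beta}$ must be spanned by $e_1$, $e_2$ or $e_1+e_2$. There are finitely many splittings.

Let $\mathcal H_\beta$ be the $\mathbb F$-space of matrices with $r_\beta$ rows, all in $\Lambda$, whose columns belonging to $y_i$ lie in $V_{i\beta}$ for each station $i$. Let $\mathcal H_\tau$ be the space of stacks $\Phi$ of blocks $\Phi_\beta\in\mathcal H_\beta$. Write $\Phi=[\Phi'\ \ \Phi'']$ with $\Phi'$ of size $r\times r$. We call $\Phi$ *regular* if $\det\Phi'\ne0$, and then put
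$$
\Gamma(\Phi)=(\Phi')^{-1}\Phi''.
$$

**Lemma 4.1.** *A network estimator exists if, and only if, $\Gamma(\Phi)$ has no pole in $\Omega$ for some splitting $\tau$ and some regular $\Phi\in\mathcal H_\tau$. In type $A$, splittings with all $r_\beta=1$ suffice.*

*Proof.* Given such a $\Phi$, the matrix $[X\ \ Y]=\Gamma(\Phi)$ satisfies (3.1), because the columns of $\Phi'X_{\preceq i}$ lie in $\bigoplus_\beta V_{i\beta}$.

Conversely, let (3.1) hold and put $V_i=\operatorname{im}X_{\preceq i}$. We claim that $\mathbb F^r$ is a direct sum of subspaces of dimension at most two, compatibly with all $V_i$. In type $A$, the $V_i$ lie on two chains, so summands of dimension one suffice. In type $D$ with all stations private, Proposition 2.2 applies.

In the remaining case there are three leaves, and the nonprivate stations form a chain. Let $c$ be the lowest of them. The stations not strictly below $c$ lie on at most two paths to the root. Choose a basis adapted to the two corresponding chains of subspaces. The basis vectors outside $V_c$ split off as summands. In the remaining summand $V_c$, every nonprivate station has the whole space, so Proposition 2.2 applies again. This proves the claim.

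Distinct lines in a two-dimensional summand belong to incomparable stations. There are thus at most three of them, and a change of basis makes them standard. Let $S\in GL_r(\mathbb F)$ be the resulting change of coordinates. Then $\Phi=S[I\ \ X\ \ Y]$ has the required properties. ∎

The next lemma will allow us to change one block of $\Phi$ without creating poles.

**Lemma 4.2.** *Let $\Theta$ be a square matrix over $\mathbb F$ of size one or two. Let $T,Z\subset\Omega$ be disjoint finite sets, invariant under conjugation, such that $\Theta$ has no pole in $\Omega':=\Omega\setminus(T\cup Z)$. If the size is two, assume that $T$ has no real point. Then there is $t\in\mathbb F$, arbitrarily close to $1$ on $T$ and to $0$ on $Z$, such that $I+t\Theta$ is nonsingular and $t(I+t\Theta)^{-1}$ has no pole in $\Omega'$.*

*Proof.* Write $\Theta=\vartheta I+\Theta_0$ with $\operatorname{tr}\Theta_0=0$, so that $\Theta_0^2=\delta I$ for some $\delta\in\mathbb F$. We may enlarge $Z$, since $t(I+t\Theta)^{-1}$ has no pole where $t$ vanishes and $\Theta$ is finite. So assume that $Z\neq\emptyset$ and, if $\delta\ne0$, that $\delta$ has no zero in $\Omega'$.

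The substitution $s=t/(1+t\vartheta)$, with inverse $t=s/(1-s\vartheta)$, gives
$$
t(I+t\Theta)^{-1}=\frac{sI-s^2\Theta_0}{1-\delta s^2}. \tag{4.1}
$$
Choose $t_0$ close to $1$ on $T$. By avoiding finitely many values, we ensure that the corresponding $s_0$ is defined and that $1-\delta s_0^2\ne0$. It suffices to find $s$ close to $s_0$ on $T$ and to $0$ on $Z$ for which (4.1) has no pole in $\Omega'$. If $\delta=0$, which includes size one, the Chinese remainder theorem provides $s$.

Let $\delta\neq0$, and let $\mathcal C$ be the double cover of the sphere defined by $\theta^2=\delta$. It is either a connected compact Riemann surface or a pair of spheres. Apply Lemma 2.1 on each component, with $O$ lying above the open left half-plane. We obtain $f=a_1+c_1\theta$, with $a_1,c_1\in\mathbb C(\lambda)$, such that:

- $f$ is close to $1+s_0\theta$ above the points of $T$ in the upper half-plane;
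- $f$ is close to $1$ above all other points of $T\cup Z$;
- $f$ has no zero or pole above $\Omega'$.

Put $f^*=a_1-c_1\theta$. Then $a_1=(f+f^*)/2$ and $c_1=(f-f^*)/(2\theta)$ have no pole in $\Omega'$, and $a_1^2-\delta c_1^2=ff^*$ has no zero there. Let a bar denote conjugation of coefficients, and define
$$
a+c\theta=(a_1+c_1\theta)(\bar a_1+\bar c_1\theta).
$$
Then $a,c\in\mathbb F$. They have no pole in $\Omega'$, and $a^2-\delta c^2$ has no zero there. Since $T$ has no real point, $(a,c)$ is close to $(1,s_0)$ on $T$. It is close to $(1,0)$ on $Z$. For $s=c/a$, the expression (4.1) equals $(acI-c^2\Theta_0)/(a^2-\delta c^2)$, which has no pole in $\Omega'$. ∎

We can now state the local–global criterion. It holds for arbitrary real coefficients in (1.1).

**Theorem 4.3.** *Let the skeleton be of type $A$ or $D$. A network estimator exists if, and only if, some splitting $\tau$ has both of the following properties.*

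(a) *There is a regular $\Phi\in\mathcal H_\tau$ such that $\Gamma(\Phi)$ has no pole on $[0,\infty]$.*

(b) *For each nonreal $\mu\in\Omega$ there is a regular $\Phi^\mu\in\mathcal H_\tau$ such that $\Gamma(\Phi^\mu)$ has no pole at $\mu$.*

*For splittings with all $r_\beta=1$, property* (a) *may be replaced by the condition in* (b) *at each real point of $\Omega$.*

*Proof.* Necessity follows from Lemma 4.1. For sufficiency, take $\Phi$ from (a), and let $T$ be the set of poles of $\Gamma(\Phi)$ in $\Omega$. We may assume that $T\ne\emptyset$.

**Step 1.** Approximate the coordinates of the matrices $\Phi^\mu$ in a basis of $\mathcal H_\tau$, using one $\mu$ from each conjugate pair in $T$. This gives a regular $\Phi^*\in\mathcal H_\tau$ such that $\Gamma(\Phi^*)$ has no pole in $T$. Every element sufficiently close to $\Phi^*$ on $T$ has the same properties.

**Step 2.** Fix $\beta$ and put $\Psi=[\Psi'\ \ \Psi'']=\Phi^*_\beta-\Phi_\beta$. Let $\tilde\Phi$ arise from $\Phi$ by replacing $\Phi_\beta$ with $\Phi_\beta+t\Psi$. Let $F$ be the $\beta$th block column of $(\Phi')^{-1}$, and put $\Theta=\Psi'F$. Then $\det\tilde\Phi'=\det\Phi'\,\det(I+t\Theta)$, and
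$$
\Gamma(\tilde\Phi)=\Gamma(\Phi)+F\,t(I+t\Theta)^{-1}\bigl(\Psi''-\Psi'\Gamma(\Phi)\bigr). \tag{4.2}
$$
Let $Z$ be the set of poles of $F$ and $\Psi$ in $\Omega\setminus T$, and choose $t$ by Lemma 4.2. The last term of (4.2) has no pole in $\Omega\setminus(T\cup Z)$. It has none in $Z$ if $t$ vanishes there to sufficiently high order. Hence $\tilde\Phi$ is regular, $\Gamma(\tilde\Phi)$ has no pole in $\Omega\setminus T$, and $\tilde\Phi_\beta$ is as close to $\Phi^*_\beta$ on $T$ as we wish.

**Step 3.** Apply Step 2 to each block in turn, keeping $T$ fixed. The final matrix is close to $\Phi^*$ on $T$, so its image under $\Gamma$ has no pole in $\Omega$. Lemma 4.1 gives an estimator.

If all $r_\beta=1$, Lemma 4.2 allows real points in $T$, and we may start from any regular $\Phi$. This proves the last assertion. ∎

It remains to test (a) and (b), although they contain no degree bound. The passage to a smooth model below is a standard device in the approximation of sections; compare [3].

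*Proof of Theorem 1.1, part 1.* We treat each splitting separately and use the coordinate $\zeta$.

**Step 1: a smooth model.** Compute a basis of $\mathcal H_\tau$ with entries in $\mathbb Q[\zeta]$, and let $\varphi=(\varphi_1,\dots,\varphi_h)$ be the coordinates in this basis. Then $\omega=\det\Phi'$ and $G=\omega\Gamma$ are polynomial in $(\zeta,\varphi)$. Discard $\tau$ if $\omega=0$.

Let $\gamma$ be the number of entries of $\Gamma$. Embed $\mathcal V=\{\omega\ne0\}$ in $\mathbb A^1\times\mathbb P^h\times\mathbb A^\gamma$ as the graph of $\Gamma$. Take the Zariski closure, and resolve its singularities by a projective morphism which is an isomorphism over $\mathcal V$. This can be done algorithmically over $\mathbb Q$ [5]. We obtain a smooth irreducible variety $\mathcal Y\supseteq\mathcal V$, proper over $\mathbb A^1\times\mathbb A^\gamma$. Let $\mathcal U\subseteq\mathcal Y$ be the open set on which $d\zeta\ne0$.

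**Step 2: geometric form of the criterion.** We claim the following.

- Property (a) holds if, and only if, $\zeta:\mathcal U(\mathbb R)\to\mathbb R$ has a continuous section over $[-1,1]$.
- The condition in (b) holds at a point if, and only if, that point lies in $\zeta(\mathcal U(\mathbb C))$.

A regular $\Phi$ defines a rational section of $\mathcal V$. By properness, it extends to $\mathcal Y$ wherever $\Gamma(\Phi)$ has no pole. By the chain rule, the extension lies in $\mathcal U$. This proves both forward implications.

For the converses, let $J$ be either $[-1,1]$ or the given nonreal point. We first obtain an analytic section near $J$ which meets $\mathcal V$. At a point, this follows from the submersion theorem and the density of $\mathcal V$. Over the interval, extend the section slightly and smooth it in local product coordinates. Make it pass through $\mathcal V(\mathbb R)$, which is dense in $\mathcal Y(\mathbb R)$ because $\mathcal Y$ is smooth and irreducible. Then approximate it in $C^1$ by a real analytic path and reparametrize by $\zeta$.

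This section gives a meromorphic vector $\varphi$ near $J$ such that $\omega(\zeta,\varphi)\not\equiv0$ and $\Gamma$ is analytic. Let $q\neq0$ be a real polynomial vanishing at the finitely many poles of $\varphi$ and zeros of $\omega(\zeta,\varphi)$ in $J$. For large $d$, the expressions
$$
\frac{\omega(\zeta,\varphi+q^d\psi)}{\omega(\zeta,\varphi)},\qquad \frac{G(\zeta,\varphi+q^d\psi)}{\omega(\zeta,\varphi)}
$$
are polynomials in $\psi$ with coefficients analytic near $J$. The first has constant term $1$. Hence $\Gamma$ remains free of poles on $J$ if $\psi$ is analytic and uniformly small on $J$. By the Chinese remainder theorem, followed on the interval by Weierstrass approximation, such a $\psi$ can be chosen with $\varphi+q^d\psi\in\mathbb F^h$. This proves the claim.

**Step 3: the test.** Property (b) is now a first-order sentence over the reals, and is therefore decidable.

For (a), regard $\mathcal U(\mathbb R)$ as a semialgebraic manifold in a Euclidean space. By Hardt's theorem there are algebraic numbers $-1=a_0<\dots<a_e=1$ such that $\zeta$ is a trivial fibration over each $(a_{j-1},a_j)$. A continuous section exists if, and only if, there are points $p_j\in\mathcal U(\mathbb R)$ above $a_j$ with the following property: for each $j\geq1$, both $p_{j-1}$ and $p_j$ lie in the closure of one connected component of $\zeta^{-1}((a_{j-1},a_j))$.

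Necessity is clear. For sufficiency, use $\zeta$ as one coordinate in a box around $p_j$. Each open half of the box is connected, so a local section through $p_j$ enters the prescribed components. Each component is the product of an interval and a path connected set. The local sections can therefore be joined.

The numbers $a_j$ and the components are computable, and the condition on the $p_j$ is first-order [2]. Theorem 4.3 completes the proof. ∎

## 5. Undecidable networks

We first encode a determinant condition in an estimation problem. We then show that this condition can express Diophantine equations.

Suppose that $\mathcal T$ equals its skeleton, and write $i^+$ for the parent of $i$. A *rigid configuration* of size $r\ge2$ is a family of subspaces $V_i\subseteq V_0=\mathbb Q^r$, with $V_i\subseteq V_{i^+}$ and $k_i=\dim V_i$, such that:

- **(R1)** only scalar matrices map every $V_i$ into itself;
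- **(R2)** $\sum_{i\ge1}k_i(k_{i^+}-k_i)=r^2-1$.

Property (R1) persists over $\mathbb F$, since it concerns a linear system of equations.

**Lemma 5.1.** *Each pattern in (1.3) has computable rigid configurations of arbitrarily large size.*

*Proof.* Let $d=2,3,4,6$ for the four patterns, respectively, and let $e\ge1$. Put $r=ed+1$. On a branch of length $\ell$, take the dimensions $jed/(\ell+1)$ for $j=1,\dots,\ell$, starting at the leaf. This branch contributes $\frac{\ell}{\ell+1}(e^2d^2/2+ed)$ to the sum in (R2). Since $\sum\ell/(\ell+1)=2$ for each pattern, (R2) holds.

The dimension vector is $e$ times the minimal imaginary root plus the simple root at node $0$. It is thus a real root of defect $-d$. Proposition 2.2 gives a representation over $\mathbb Q$ with only scalar endomorphisms.

Its maps are injective. Indeed, its restriction to one branch and the root is a sum of interval representations, and an interval missing the root would split off from the whole representation. We thus have a rigid configuration, and one can be found by exhaustive search. ∎

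**Lemma 5.2.** *Let a rigid configuration of size $r$ and matrices $\Delta_0,\dots,\Delta_h\in\mathbb Q[\zeta]^{r\times r}$ be given. One can construct a stable state space system with unknown inputs and rational coefficients for which the following are equivalent:*

1. *a network estimator with capacities $k_i=\dim V_i$ exists;*
2. *the determinant of $\Delta(\varphi):=\sum_j\varphi_j\Delta_j$ is a unit for some $\varphi\in\mathcal S^{h+1}$.*

*Proof.* Let the columns of $G_i$ be a basis of $V_i$, and put $G=[G_1\ \cdots\ G_\nu]$. By (R1), $G$ has full row rank. Let $G^+$ be a right inverse, and let the columns of $G^\perp$ span $\ker G$. Choose a realization $\Delta_j=\hat D_j+\hat C_j(\lambda I-\hat A)^{-1}\hat B$ with $\hat A$ Hurwitz. All these matrices can be taken rational. Consider
$$
\dot\xi=\hat A\xi+\hat Bz,\qquad 
\begin{bmatrix}y_{1j}\\ \vdots\\ y_{\nu j}\end{bmatrix}=G^+(\hat C_j\xi+\hat D_jz)+G^\perp d_j\quad(j=0,\dots,h), \tag{5.1}
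$$
where $y_{ij}$ has $k_i$ components. The semistate is $(\xi,z,d_0,\dots,d_h)$, so $E=[I\ \ 0]$. Station $i$ measures $y_{i0},\dots,y_{ih}$, and the root measures nothing.

Let $X_{ij}$ be the block of $X$ acting on $y_{ij}$. In the equation in (3.1), the $\xi$-columns determine $Y$. Since $\hat A$ is Hurwitz, $Y$ is over $\mathcal S$ whenever $X$ is. The other columns say that
$$
X_{ij}=Q_jG_i,\qquad \sum_jQ_j\Delta_j=I
$$
for some $Q_j\in\mathcal S^{r\times r}$. The rank constraints read $\dim V_i'\le k_i$, where $V_i'=\sum_jQ_jV_i\subseteq\mathbb F^r$.

If statement 2 holds, the matrices $Q_j=\varphi_j\Delta(\varphi)^{-1}$ meet these requirements.

Conversely, let such $Q_j$ be given. We seek $L\in\mathbb F^{r\times r}$ with $LV_i'\subseteq V_i$ for all $i$, and impose these conditions starting at the root. Once the condition at $i^+$ holds, the one at $i$ says that the induced map $V_i'\to V_{i^+}/V_i$ vanishes. The total number of linear equations is therefore
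$$
\sum_{i\ge1}(\dim V_i')(k_{i^+}-k_i)\le r^2-1. \tag{5.2}
$$
So there is a solution $L\ne0$. By (R1), $LQ_j=\varphi_jI$ with $\varphi_j\in\mathbb F$. It follows that $L=\sum_jLQ_j\Delta_j=\Delta(\varphi)$, and in particular $\varphi\ne0$.

Scale $L$ so that the $\varphi_j$ lie in $\mathcal S$ and $\sum_jc_j\varphi_j=1$ for some $c_j\in\mathcal S$. Then $\Delta(\varphi)\sum_jc_jQ_j=I$, which proves statement 2. ∎

For the rest of this section, functions are written in the coordinate $\zeta$. The first observation is a case of parity interlacing [22].

**Lemma 5.3.** *Let $\zeta_0\in\{0,1/3\}$, $\alpha=(1-2\zeta)/(1-2\zeta_0)$ and $s\in\mathcal S$. Then $s(\zeta_0)>0$ if, and only if, $\alpha s+1-\alpha+\alpha(1-\alpha)v$ is a unit for some $v\in\mathcal S$.*

*Proof.* As $v$ varies, the expression runs through all elements of $\mathcal S$ with value $s(\zeta_0)$ at $\zeta_0$ and value $1$ at $1/2$. A unit has constant sign on $[-1,1]$. Conversely, if $c=s(\zeta_0)>0$, then $(1+(c^{1/k}-1)\alpha)^k$ has these values and is a unit for large $k$. ∎

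Next we produce integers. Call $(f,\tilde f)\in\mathcal S^2$ a *counter* if, with $g=f+\zeta(1+4\zeta^2)\tilde f$,
$$
fg(1-16f)(1-16g)\ \text{ is a unit},\qquad f(0)>0, \tag{5.3}
$$
$$
f(1/3)<g(1/3)^4\bigl(1+40\,g(1/3)\bigr). \tag{5.4}
$$
Its *reading* is $\tilde f(0)/f(0)$.

When $f(0)$ is small, (5.4) forces near equality in Harnack's inequality, so that $f$ behaves like a delay $e^{-T\lambda}$. The identity $f(i/2)=g(i/2)$ then quantizes $T$. The following lemma makes this precise.

**Lemma 5.4.**

1. *There is a rational $\varepsilon_0\in(0,1/4)$ such that, for $0<\varepsilon<\varepsilon_0$, every counter with $f(0)<\varepsilon^3$ has a reading at distance less than $\varepsilon$ from $5\pi\mathbb Z$.*
2. *For every $\varepsilon>0$ and all sufficiently large integers $k$, there is a counter with $f(0)<\varepsilon^3$ whose reading is at distance less than $\varepsilon$ from $5\pi k$.*

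*Proof.* Put
$$
\kappa_a(\zeta)=\frac{1-\zeta^2}{1-2a\zeta+\zeta^2}\quad(-1\le a\le1),\qquad\text{so that}\quad\kappa_{\pm1}=\frac{1\pm\zeta}{1\mp\zeta}.
$$
All implied constants below are absolute.

**Part 1.** We have $f(0)=g(0)=\Pi(T)$ for a large real $T$. By (5.3) and Proposition 2.3, $f=\Pi\circ h_1$ and $g=\Pi\circ h_2$ on the open disc, where $\operatorname{Re}h_j>0$ and $h_j(0)=T$. By uniqueness of lifts, the $h_j$ are real on the real axis. The Herglotz formula gives
$$
h_j=\int_{-1}^1\kappa_a\,d\sigma_j(a)
$$
with positive measures $\sigma_j$ of mass $T$.

The function $a\mapsto\kappa_a(1/3)=4/(5-3a)$ increases from $1/2$ to $2$, with derivative at least $3/16$. In particular, $h_j(1/3)\ge T/2$. Since $\log\Pi(h)=-h+O(e^{-h})$ for large real $h$, inequality (5.4) yields
$$
\bigl(2T-h_1(1/3)\bigr)+4\bigl(h_2(1/3)-T/2\bigr)\le O(e^{-T/2}).
$$
Both brackets are nonnegative. By the derivative bound, $\int(1-a)\,d\sigma_1$ and $\int(1+a)\,d\sigma_2$ are $O(e^{-T/2})$. The kernel is Lipschitz in $a$, uniformly for $|\zeta|\le1/2$. On that disc we therefore have
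$$
h_1=T\kappa_1+O(e^{-T/2}),\qquad h_2=T\kappa_{-1}+O(e^{-T/2}). \tag{5.5}
$$

Now $\kappa_{\pm1}(i/2)=(3\pm4i)/5$, so both numbers $e^{-h_j(i/2)}$ are small. Since $f(i/2)=g(i/2)$ and $\mathsf m$ is injective near zero, these numbers are equal. Thus $8T/5\in2\pi\mathbb Z+O(e^{-T/2})$, that is,
$$
4T\in5\pi\mathbb Z+O(e^{-T/2}).
$$
By (5.5) and Cauchy's estimate, the reading is
$$
\frac{g'(0)-f'(0)}{f(0)}=\frac{\Pi'(T)}{\Pi(T)}\bigl(h_2'(0)-h_1'(0)\bigr)=4T+O(e^{-T/2}).
$$
Finally, $e^{-T/2}=O(f(0)^{1/2})=O(\varepsilon^{3/2})$. This proves part 1.

**Part 2.** For $0<c\le1$, put
$$
T_c=\frac{\pi k(1+c^2/4)}{c},\qquad f_c(\zeta)=\Pi\bigl(T_c\kappa_1(c\zeta)\bigr),\qquad g_c(\zeta)=f_c(-\zeta).
$$
The arguments of $\Pi$ at $\zeta=\pm i/2$ differ by $2\pi ik$. Hence $\tilde f_c=(g_c-f_c)/(\zeta(1+4\zeta^2))$ is holomorphic on $|\zeta|<1/c$.

Take first $c=1$, and put $q=e^{-T_1/2}$. The two sides of (5.4) are $q^4(1+O(q^4))$ and $q^4(1+8q+O(q^2))$. Moreover, $f_1(0)=\Pi(T_1)$, and the reading is $5\pi k+O(T_1e^{-T_1})$. For large $k$, all the required strict inequalities hold.

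For fixed $k$, they persist when $c$ is slightly less than $1$. Then $f_c$ and $g_c$ are holomorphic near the closed disc and omit $0$ and $1/16$ there. Taylor polynomials of $f_c$ and $\tilde f_c$ of sufficiently high degree form the required counter. ∎

**Proposition 5.5.** *No algorithm decides, for a given $F\in\mathbb Q[\zeta,\varphi_1,\dots,\varphi_h]$, whether $F(\zeta,\varphi)$ is a unit for some $\varphi\in\mathcal S^h$.*

*Proof.* Let $p\in\mathbb Z[x_1,\dots,x_e]$ have degree $d\ge1$, and let $\|p\|$ be the sum of the absolute values of its coefficients. Whether $p$ has an integer zero is undecidable [17].

**Step 1: the conditions.** We ask for counters $(f_j,\tilde f_j)$ with readings $\varrho_j$, where $j=0,\dots,e+1$, and for real numbers $x_1,\dots,x_e,\gamma,\varepsilon$. With $x_{e+1}=1$ and $\Xi=1+\sum_{j\le e}x_j^2$, we require
$$
\begin{gathered}
0<\varepsilon<\varepsilon_0,\qquad 15<\gamma<16,\qquad f_j(0)<\varepsilon^3\quad(j\ge0),\\
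|\varrho_j-\varrho_0-\gamma x_j|<2\varepsilon\quad(j\ge1),\\
|p(x)|<\tfrac12,\qquad d\,\|p\|\,(2\Xi)^d\varepsilon<1 .
\end{gathered} \tag{5.6}
$$

**Step 2: equivalence.** Suppose that $x$ is an integer zero of $p$. Take $\gamma=5\pi$ and a small $\varepsilon$. For large $k$, Lemma 5.4 supplies counters with $f_j(0)<\varepsilon^3$ whose readings are within $\varepsilon$ of $5\pi k$ for $j=0$, and of $5\pi(k+x_j)$ for $j\ge1$. Thus (5.6) holds.

Conversely, let (5.6) hold. Lemma 5.4 gives integers $n_j$ with $|5\pi n_j-\gamma x_j|<4\varepsilon$ for $j\ge1$. For $j=e+1$, this forces $n_{e+1}=1$ and $|\gamma-5\pi|<4\varepsilon$. Hence
$$
|n_j-x_j|<\frac{4\varepsilon(1+|x_j|)}{5\pi}<\varepsilon\Xi\qquad(j\le e).
$$
All coordinates on the segment from $x$ to $(n_1,\dots,n_e)$ have modulus at most $2\Xi$. By the mean value theorem,
$$
|p(n_1,\dots,n_e)-p(x)|\le d\,\|p\|\,(2\Xi)^{d-1}\varepsilon\Xi<\tfrac12 .
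$$
So the integer $p(n_1,\dots,n_e)$ is zero.

**Step 3: a single polynomial.** Represent the real unknowns as the values at $0$ of further unknown functions. Clear the positive denominators $f_j(0)$, and split the absolute values into two inequalities. Each inequality in (5.3), (5.4) and (5.6) then says that a rational polynomial in $\zeta$ and the unknown functions is positive at $0$ or at $1/3$.

Lemma 5.3 turns each of these into a unit condition with one new unknown. A product in $\mathcal S$ is a unit exactly when all its factors are. Multiplying the conditions therefore gives one polynomial $F$. It is computable from $p$, because $\varepsilon_0$ is a fixed constant. ∎

*Proof of Theorem 1.1, part 2.* Select private stations which form one of the patterns (1.3). Give all other stations no measurements and capacity $r$. Their constraints in (3.1) are then vacuous, so it suffices to treat the pattern itself.

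Let $F$ be as in Proposition 5.5. By [21], one can compute a representation $F=\det(\Delta_0'+\sum_{j\ge1}\varphi_j\Delta_j')$ with matrices over $\mathbb Q[\zeta]$. Choose a rigid configuration whose size $r$ exceeds the size of these matrices, and define the $r\times r$ matrix
$$
\Delta(\varphi)=\operatorname{diag}\Bigl(\sum_{j\ge0}\varphi_j\Delta_j',\ \varphi_0I\Bigr).
$$
Its determinant is a unit if, and only if, both $\varphi_0$ and $F(\zeta,\varphi_1/\varphi_0,\dots,\varphi_h/\varphi_0)$ are units. By Lemma 5.2 and Proposition 5.5, the existence of a network estimator for (5.1) is undecidable.

Partial causal detectability, with respect to all outputs together, is equivalent to the existence of a centralized estimator [14]. It is therefore necessary for a network estimator, and it is decidable by part 1 with $\nu=0$. An algorithm for the partially causal detectable instances would thus give one for all instances. ∎

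**Corollary 5.6.** *Consider partially causal detectable systems with rational coefficients, with $u$ known at the fusion center and $\nu$ stations linked directly to it. The least total capacity $\sum_{i\ge1} k_i$ admitting a network estimator is computable if, and only if, $\nu\le3$.*

*Proof.* Capacities above $r$ are never needed, so for $\nu\le3$ finitely many tests suffice.

For four stations, the configuration in Lemma 5.1 has $r=2e+1$ and $k_i=e$. Inequality (5.2) then needs only $\sum_i\dim V_i'\le4e$. Thus the least total capacity for (5.1) is at most $4e$ exactly when statement 2 of Lemma 5.2 holds. Further stations are given no measurements. ∎

**Remark 5.7.** Theorem 1.1 does not cover $E_6,E_7,E_8$. Each of these contains the pattern $(1,2,2)$, which has the rigid configuration
$$
\langle e_1+e_2+e_3\rangle,\qquad\langle e_1\rangle\subset\langle e_1,e_2\rangle,\qquad\langle e_3\rangle\subset\langle e_2,e_3\rangle
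$$
of size three. Let $n_j/d_j$, $j=1,2,3$, be strictly proper scalar plants, where $n_j,d_j\in\mathbb Q[\zeta]$ are coprime. Apply Lemma 5.2 with $\Delta(\varphi)=\operatorname{diag}(\varphi_0d_j+\varphi_1n_j)$. An estimator then exists exactly when the three plants are simultaneously stabilizable. An algorithm for any of the remaining networks would therefore decide the problem studied in [6], for which we know of no algorithm.

## 6. Numerical illustration

The following example shows that, for three stations, condition (a) of Theorem 4.3 cannot be checked point by point.

**Example 6.1.** Let three stations of capacity one be linked directly to the root, and let $r=2$. The vectors $G_1=e_1$, $G_2=e_2$ and $G_3=e_1+e_2$ define a rigid configuration. Consider (5.1) with a rational parameter $a$ and
$$
\Delta_0=\operatorname{diag}\Bigl(1,\frac{\lambda-a}{\lambda+1}\Bigr),\qquad \Delta_1=\operatorname{diag}\Bigl(0,\frac{\lambda-1}{(\lambda+1)^2}\Bigr).
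$$
The stack of these matrices has full column rank on $\Omega$ exactly when $a\ne1$. So the system is partially causal detectable for every $a\ne1$.

By Lemma 5.2, a network estimator exists if, and only if,
$$
\frac{\lambda-a}{\lambda+1}+\varphi\,\frac{\lambda-1}{(\lambda+1)^2}
$$
is a unit for some $\varphi\in\mathcal S$. These functions are exactly the elements of $\mathcal S$ with value $(1-a)/2$ at $\lambda=1$ and value $1$ at infinity. Hence an estimator exists precisely for $a<1$.

For $a>1$, the choice $\varphi=0$ gives a rational solution of (3.1) whose only pole in $\Omega$ is $a$. The choice $\varphi=1$ gives one without a pole at $a$, and both belong to the same splitting. Every pointwise condition is therefore satisfied, but no estimator exists.

For $a=0$, take $\varphi=-1/2$. The stations send $v_i=y_{i0}-\frac12y_{i1}$, and the fusion center realizes
$$
\hat z_1=v_1+v_3,\qquad \hat z_2=\frac{(\lambda+1)^2}{\lambda^2+\lambda/2+1/2}\,(v_2+v_3).
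$$

## 7. Conclusion

For LTI estimators of unrestricted finite order and links with prescribed capacities, existence has been characterized by a local–global criterion on all trees with skeleton of type $A$ or $D$. For rational data the criterion is decidable, although no efficiency is claimed for the algorithm. If the skeleton is not a Dynkin diagram, no algorithm exists, even under partial causal detectability. For parallel stations the boundary lies between three and four. The skeletons $E_6,E_7,E_8$ are not settled here, and time-varying or nonlinear nodes are not considered.
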